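\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dil}{\mathsf{D}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

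\title[Aubry-Mather theory with drift]{Aubry-Mather theory for isometric control systems with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider control-affine systems with drift and unconstrained controls on a compact manifold. The vector fields are Killing fields and satisfy the H\"ormander condition, the drift included. This covers all controllable bilinear systems on compact Lie groups and their homogeneous spaces. For Lagrangians of Tonelli type in the control, subject to a growth condition, we prove that the critical Hamilton-Jacobi equation has a H\"older continuous viscosity solution and that the projected Mather set lies in the projected Aubry set. We also prove that every Mather measure is carried by normal extremals, and that critical solutions are horizontally differentiable almost everywhere with respect to it. Nothing is assumed about singular trajectories, the step of the Lie algebra, or the number of controls. The main tool is a quantitative controllability estimate along long trajectories.
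\end{abstract}
\maketitle

\section{Introduction}

The aim of this paper is to develop weak KAM and Aubry-Mather theory for control systems with drift,
\[
\dot\gamma=f_0(\gamma)+\sum_{i=1}^m u_if_i(\gamma),\qquad u\in\R^m,
\]
when $f_0,\dots,f_m$ are Killing fields of a compact Riemannian manifold $M$. These are the bilinear systems on compact Lie groups and their homogeneous spaces. They include the attitude kinematics of a rigid body and the Schr\"odinger equation of a closed quantum system with finitely many levels. The only nondegeneracy we require is that $f_0,\dots,f_m$ together be bracket generating. In particular, there may be a single control, and the system need not be locally controllable in small time.

In \cite{CM2}, Cannarsa and Mendico study the Aubry and Mather sets of driftless systems that have no nontrivial singular minimizing controls. Their paper draws attention to two difficulties. The first is that, outside the Tonelli class, it is largely unknown when the critical equation
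\[
\alpha+H(x,D\chi(x))=0
\]
has a continuous viscosity solution. The second is that no Euler-Lagrange flow is available, so that invariant measures have to be replaced by closed ones. It is then unclear whether minimizing measures are related to the Hamiltonian flow at all. Indeed, minimizers can be strictly abnormal, even for invariant structures on $SO(3)\times S^1$ (see \cite{LS}).

Without drift, continuous critical solutions are provided by the Chow-Rashevskii theorem \cite{CM1,SM}. With drift, the closest result is due to Agrachev and Lee \cite{AL}, who deduce the weak KAM theorem from the continuity of the action in fixed time. They need the control fields, transported along any trajectory, to be bracket generating of step at most three if the cost is quadratic. In step $k>3$ they need the cost to grow like $|u|^p$ with $p<(k-2)/(k-3)$. They also show that a quadratic action can be discontinuous in step four. H\"older estimates for equations associated with linear control systems are obtained in \cite{GM}. For nonexpansive systems, a class which contains ours, the limit of the averaged value is studied in \cite{QR,CQ}, whereas we are concerned with the next term of the expansion. A different theory for systems with drift, in which only singular arcs compete, is proposed in \cite{BM}.

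We resolve both difficulties for systems of Killing fields. The Lagrangian is of Tonelli type in the control and satisfies the growth condition {\bf (L)} below. It need not have any symmetry. We prove that the finite horizon and discounted value functions are H\"older continuous, uniformly in the horizon and in the discount (Theorem~\ref{thm:holder}). Consequently, the critical equation has a H\"older continuous solution for exactly one constant $\alpha$ (Theorem~\ref{thm:weakkam}), and the vanishing discount limit exists (Theorem~\ref{thm:measures}). We then show that the projected Mather set is contained in the projected Aubry set (Theorem~\ref{thm:inclusion}). Almost every point of every Mather measure lies on a normal extremal, that is, on the projection of an orbit of the Hamiltonian flow (Theorem~\ref{thm:normal}). At almost every such point all critical solutions are horizontally differentiable, and the graph formula of \cite{CM2} holds (Theorem~\ref{thm:graph}).

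Our class does not contain that of \cite{CM2}, where the control fields need not be Killing fields, and the last two results are not claimed on the whole Aubry set. Some structure is needed once there is a drift: continuous solutions can fail to exist if the fields merely preserve volume (Example~\ref{ex:volume}). Moreover, H\"older continuity cannot be improved to Lipschitz continuity (Example~\ref{ex:notlip}).

Our approach does not use continuity of the action in fixed time. To move the endpoint of a trajectory by $\delta$, we use a time interval of length $\delta^{-1/2}$. A pigeonhole argument over time scales gives a window on which the transported control directions stay very close to a subspace $S$ of the Lie algebra, and span $S$ robustly on many consecutive subintervals. On this window the system can imitate the driftless system with distribution $S$, and $S$ turns out to generate the whole ideal of the control fields. This leads to Theorem~\ref{thm:steer}, a controllability estimate with polynomial bounds, valid along singular and regular trajectories alike. Normality of Mather measures is then obtained by repeating a first variation many times. The gains add up, while the errors remain small enough to be absorbed by the continuity of $\chi$.

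Several ingredients are classical. We transport the control fields along a trajectory as in \cite{AL}. Steering in a free nilpotent group, combined with a topological argument, is a standard method in local controllability (see \cite{Su}). The discounted approximation goes back to \cite{LPV} and closed measures to \cite{Ma}. Once equicontinuity is known, our proof of the vanishing discount limit is that of \cite{DFIZ}.

Section~\ref{sec:assumptions} contains the notation and the assumptions. In Section~\ref{sec:control} we prove the controllability estimate, which we apply in Section~\ref{sec:critical} to construct critical solutions. Section~\ref{sec:measures} deals with minimizing measures and the vanishing discount limit. In Section~\ref{sec:mather} we study the Mather set and give the two examples.

\section{Assumptions}\label{sec:assumptions}

Let $M$ be a compact connected Riemannian manifold without boundary, with distance $d$. We consider the system
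\begin{equation}\label{eq:system}
\dot\gamma(t)=f(\gamma(t),u(t)),\qquad f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),
\end{equation}
with locally integrable controls, and call a solution $(\gamma,u)$ a \emph{pair}. The following assumptions are in force throughout, except that {\bf (F)} is dropped in Example~\ref{ex:volume}.
\begin{itemize}
\item[{\bf (F)}] $f_0,\dots,f_m$ are Killing fields, $f_1,\dots,f_m$ are not all zero, and the Lie algebra generated by $f_0,\dots,f_m$ spans $T_xM$ at every $x\in M$.
\item[{\bf (L)}] $L\in C^2(M\times\R^m)$, $D^2_uL>0$, and there are $\sigma>1$ and $K_1,K_2,K_3>0$ such that
\[
L(x,u)\ge K_1|u|^\sigma-K_2,\qquad |D_xL|+|D_uL|\le K_3(1+|L|).
\]
\end{itemize}
For instance, {\bf (L)} holds for $\frac12|u-a(x)|^2+V(x)$ with $a,V$ of class $C^2$. Adding a constant to $L$, we assume in the proofs that $L\ge1+K_1|u|^\sigma$. Then $\log L$ is Lipschitz continuous, so
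\begin{equation}\label{eq:L}
|L(y,u')-L(x,u)|\le C\big(d(x,y)+|u-u'|\big)L(x,u)\quad\text{if }|u-u'|\le1.
\end{equation}
Here and below, $C$ denotes a constant which may change from line to line. The Hamiltonian is
\[
H(x,p)=\sup_{u\in\R^m}\{\langle p,f(x,u)\rangle-L(x,u)\}=\langle p,f_0(x)\rangle+L^*(x,F^*(x)p),
\]
where $F^*(x)p=(\langle p,f_i(x)\rangle)_{i=1}^m$ and $L^*(x,q)$ is the Legendre transform of $L$ in $u$. It is of class $C^2$ and in general is not coercive.

The isometry group of $M$ is a compact Lie group, which we realize as a group of orthogonal matrices. For $X$ in its Lie algebra we write $X\cdot x=\frac{d}{ds}e^{sX}x|_{s=0}$. Thus
\[
f_0(x)=A\cdot x,\qquad f_i(x)=B_i\cdot x
\]
for some skew-symmetric matrices $A,B_1,\dots,B_m$. We use the Hilbert-Schmidt inner product on matrices and write $uB=\sum_iu_iB_i$. Let $\g$ be the Lie algebra generated by $A,B_1,\dots,B_m$, and let $G$ be the closure of the group generated by $e^{\g}$. Let $\h$ be the ideal of $\g$ generated by $B_1,\dots,B_m$, and set
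\[
r=\dim\h\ge1.
\]
Then $\g=\R A+\h$, and $G$ acts on $\h$ isometrically by conjugation. Moreover, $d(gx,x)\le C|g-\Id|$ for $g\in G$. By {\bf (F)} and compactness, if $d(x,y)$ is small, then
\begin{equation}\label{eq:chart}
y=e^Xe^{sA}x\quad\text{for some }X\in\h,\ s\in\R\text{ with }|X|+|s|\le Cd(x,y).
\end{equation}

Given a control $u$, let $U=U_u$ solve $\dot U=(A+uB)U$ with $U(0)=\Id$. The corresponding trajectories are $\gamma(t)=U(t)\gamma(0)$. In particular, \emph{two trajectories with the same control stay at constant distance}. Set
\[
b_i(t)=U(t)^{-1}B_iU(t)\in\h,
\]
so that $|b_i(t)|=|B_i|$. For a second control $v$ we have
\begin{equation}\label{eq:W}
U_{u+v}=U_uW,\qquad\text{where}\quad\dot W=(vb)W,\quad vb=\sum_iv_ib_i .
\end{equation}

We will use the following elementary facts. Let $\dot W=ZW$ and $\dot{\widetilde W}=\widetilde Z\widetilde W$, where $Z,\widetilde Z$ take values in $\h$ and both solutions start from $\Id$. Differentiating $\widetilde W^{-1}W$ gives
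\begin{equation}\label{eq:stab}
|W-\widetilde W|\le\|Z-\widetilde Z\|_{L^1}.
\end{equation}
If $\|Z\|_{L^1}$ is small, then $\log W\in\h$ and $|\log W|\le C\|Z\|_{L^1}$.

We write $u\in\U_K$ if $\int_J|u|^\sigma dt\le K$ for every interval $J$ of length at most one in the domain of $u$. A pair is \emph{$K$-moderate} if $\int_JL(\gamma,u)\,dt\le K$ for all such $J$. In that case $u\in\U_{K/K_1}$. Applying the above facts to $e^{-sA}U(s)$, we see that, if $u\in\U_K$ and $|s|$ is small, then
\begin{equation}\label{eq:short}
\gamma(t+s)=e^Ye^{sA}\gamma(t)\quad\text{for some }Y\in\h\text{ with }|Y|\le C|s|^{1-1/\sigma}.
\end{equation}

\section{Controllability along long trajectories}\label{sec:control}

Set
\[
P=2r+7,\qquad Q=rP+1,\qquad\kappa=\frac1{2Q^r}.
\]
The main result of this section does not involve the Lagrangian.

\begin{theorem}[{\bf Steering estimate}]\label{thm:steer}
For every $K>0$ there is $T_0$ with the following property. Let $T\ge T_0$, let $u\in\U_K$ be a control on $[0,T]$, and let $X\in\h$ satisfy $|X|\le1/T$. Then there are an interval $I\subset[0,T]$ with $|I|\ge1$ and a control $v$ supported in $I$ such that
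\[
U_{u+v}(T)=U_u(T)e^X,\qquad |I|^2\,\|v\|_\infty\le T^{-\kappa}.
\]
\end{theorem}

The proof needs two preliminary results.

\subsection{Generating subspaces}

For a subspace $S\subset\h$, consider the truncated tensor algebra $\bigoplus_{k=0}^rS^{\otimes k}$ with its Euclidean norm. Let $\n$ be the Lie subalgebra generated by $S$, which is the free nilpotent Lie algebra of step $r$ over $S$. The dilation $\dil_\eta$ acts on $S^{\otimes k}$ as multiplication by $\eta^k$. The linear map $\ev$ defined by
\[
\ev(1)=\Id,\qquad\ev(X_1\otimes\dots\otimes X_k)=X_1\cdots X_k
\]
sends $\n$ into $\h$. We say that $S$ is \emph{$C_0$-generating} if $\ev:\n\to\h$ has a linear right inverse of norm at most $C_0$.

\begin{lemma}\label{lem:generate}
For every $K>0$ there are $\eps_0,C_0>0$ with the following property. If $u\in\U_K$, $J$ is an interval of length one, and a subspace $S\subset\h$ satisfies
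\[
\sum_i\int_J\dist(b_i(t),S)^2\,dt\le\eps_0^2,
\]
then $S$ is $C_0$-generating.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $u_k,U_k,S_k$ with $\eps_0=1/k$ and $C_0=k$. We translate time so that $J=[0,1]$, allowing $U_k(0)$ to be any element of $G$. The curves $U_k$ are equicontinuous. Along a subsequence, $u_k\rightharpoonup u$ in $L^\sigma(J)$, $U_k\to U$ uniformly, and orthonormal bases of $S_k$ converge to an orthonormal basis of a subspace $S$. Then $\dot U=(A+uB)U$ and $U(t)^{-1}B_iU(t)\in S$ for all $t\in J$.

Let $\mathfrak s\subset\h$ be the Lie algebra generated by $S$, and set
\[
V=\{X\in\h:\ U(t)^{-1}XU(t)\in\mathfrak s\ \text{ for all }t\in J\}.
\]
This is a Lie subalgebra containing the $B_i$. If $X\in V$, differentiation gives $U^{-1}[X,A+uB]U\in\mathfrak s$ almost everywhere. Since $[X,B_i]\in V$, we get $U^{-1}[X,A]U\in\mathfrak s$ almost everywhere, and hence everywhere. So $[X,A]\in V$.

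Therefore $V$ is an ideal of $\g$ containing the $B_i$, that is, $V=\h$. By dimension, $\mathfrak s=\h$. Brackets of length at most $r$ suffice to generate an $r$-dimensional Lie algebra, so $\ev:\n\to\h$ is onto for $S$. In the chosen bases, the maps $\ev$ for $S_k$ converge to the map for $S$. Hence they have uniformly bounded right inverses for large $k$, a contradiction.
\end{proof}

\subsection{Steering with many windows}

\begin{proposition}\label{prop:windows}
For every $C_0>0$ there is $C_1\ge1$ with the following property. Let $u$ be a control and let $S\subset\h$ be $C_0$-generating. Let $\ell\ge1$, let $n\ge C_1\ell^{2r}$ be an integer, and let
\[
0<\eta\le\frac{\ell^{-2r-2}}{C_1},\qquad0\le\eps\le\frac{\eta^r}{C_1}.
\]
Suppose that $J_1,\dots,J_n$ are nonoverlapping intervals of length $\ell$, in increasing order, such that
\begin{align}
\sum_i\int_{J_k}\langle p,b_i(t)\rangle^2dt&\ge\frac{|p|^2}{2\ell^2}\qquad(p\in S,\ 1\le k\le n),\label{eq:gram}\\
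\sum_k\sum_i\int_{J_k}\dist(b_i(t),S)^2dt&\le\eps^2.\label{eq:near}
\end{align}
Let $\xi\in S$ and $X\in\h$ satisfy $|\xi|\le\eta/3$ and $|X|\le\eta^r/C_1$. Then there is a control $v$, supported in $\bigcup_kJ_k$, with $\|v\|_\infty\le C_1\eta\ell^2/n$, such that $\dot W=(vb)W$ steers $\Id$ to $e^{\xi+X}$.
\end{proposition}

\begin{proof}
In this proof, $C$ depends only on $C_0$, $r$ and the $B_i$. The constant $C_1$ is taken large compared with all these constants. We divide the proof into four steps.

\smallskip\noindent{\bf (1) Model paths.} The signature of an absolutely continuous path $z$ in $S$ is
\[
\Sig(z)=1+\sum_{k=1}^r\int_{t_1>\dots>t_k}dz(t_1)\otimes\dots\otimes dz(t_k).
\]
It is the final value of the solution of $\dot Y=\dot z\otimes Y$ starting from $1$, and so it belongs to the group $\exp\n$ (see \cite{Ch}). If $y,z$ start from $0$ and have length at most $\Lambda$, where $\Lambda\ge1$, then
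\begin{equation}\label{eq:sig}
|\Sig(y)-\Sig(z)|\le C\Lambda^{r-1}\|y-z\|_\infty.
\end{equation}
To see this, replace $dy$ by $dz$ one factor at a time, and integrate the factor $d(y-z)$ first.

Let $\mathbb B$ be the closed unit ball of $\n$. There are $C$-Lipschitz paths $z_a:[0,1]\to S$, starting from $0$ and depending continuously on $a\in\mathbb B$, such that $\Sig(z_a)=\exp a$. Indeed, let $(e_i)$ be an orthonormal basis of $S$. Since $S$ generates $\n$, some map
\[
(t_1,\dots,t_q)\mapsto\exp(t_qe_{i_q})\cdots\exp(t_1e_{i_1})
\]
is a submersion at some point $t^*$ (see \cite[Chapter 8]{AS}). This map is the signature of a polygonal path. Follow the path with parameter $t$ by the reversal of the path with parameter $t^*$. The resulting signature is a submersion at $t^*$, with value $1$. A local right inverse, followed by a dilation, gives the family $z_a$.

\smallskip\noindent{\bf (2) Imitation of the model paths.} Let $\Pi$ be the orthogonal projection onto $S$. By \eqref{eq:gram}, the operator
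\[
\Gamma_kp=\sum_i\int_{J_k}\langle p,b_i\rangle\,\Pi b_i\,dt\qquad(p\in S)
\]
is invertible and $\|\Gamma_k^{-1}\|\le2\ell^2$. Put $\xi_k=z_a(k/n)-z_a((k-1)/n)$, so that $|\xi_k|\le C/n$. Define
\[
v_i^a(t)=\langle\Gamma_k^{-1}\xi_k,b_i(t)\rangle\quad\text{for }t\in J_k,
\]
and $v^a=0$ elsewhere. Then $\int_{J_k}\Pi(v^ab)\,dt=\xi_k$ and
\[
\|v^a\|_{L^2(J_k)}^2=\langle\Gamma_k^{-1}\xi_k,\xi_k\rangle\le C\ell^2/n^2.
\]
Consequently,
\begin{equation}\label{eq:va}
\|v^a\|_\infty\le\frac{C\ell^2}n,\qquad\|v^a\|_{L^1(J_k)}\le\frac{C\ell^2}n,\qquad\|v^a\|_{L^2}\le C.
\end{equation}

Let $y_a$ be the primitive of $\Pi(v^ab)$ starting from $0$. It has length at most $C\ell^2$. Reparametrize it so that $J_k$ corresponds to $[(k-1)/n,k/n]$, which does not change its signature. Then it agrees with $z_a$ at the points $k/n$, and $\|y_a-z_a\|_\infty\le C\ell^2/n$. By \eqref{eq:sig},
\[
|\Sig(y_a)-\exp a|\le C\ell^{2r}/n\le C/C_1 .
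\]
The logarithm is a polynomial map on $\exp\n$. Hence $c(a)=\log\Sig(y_a)\in\n$ is continuous in $a$ and satisfies
\begin{equation}\label{eq:ca}
|c(a)-a|\le1/3.
\end{equation}

\smallskip\noindent{\bf (3) The error.} Let $W_a$ be the final value of $W$ for the control $\eta v^a$. Since $\|\eta v^ab\|_{L^1}\le C\eta\ell^2$ is small, $\log W_a\in\h$. Let $\widetilde W_a$ be the final value obtained when $v^ab$ is replaced by $\Pi(v^ab)$. By \eqref{eq:stab}, \eqref{eq:near} and \eqref{eq:va}, we have $|W_a-\widetilde W_a|\le C\eta\eps$. Truncating the expansion of $\widetilde W_a$ in iterated integrals gives
\[
\big|\widetilde W_a-\ev\big(\exp\dil_\eta c(a)\big)\big|\le C(\eta\ell^2)^{r+1}.
\]
The matrices $\ev(\exp\dil_\eta c)$ and $e^{\ev\dil_\eta c}$ have the same Taylor expansion in $\eta$ up to order $r$. So they differ by at most $C\eta^{r+1}$ when $|c|\le2$. Taking logarithms, we find
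\[
\log W_a=\ev\dil_\eta c(a)+E(a),
\]
where $E:\mathbb B\to\h$ is continuous and
\begin{equation}\label{eq:E}
|E(a)|\le C(\eta\ell^2)^{r+1}+C\eta\eps\le C\eta^r/C_1.
\end{equation}

\smallskip\noindent{\bf (4) A fixed point.} Let $\rho:\h\to\n$ be a right inverse of $\ev$ of norm at most $C_0$. Since $\|\dil_\eta^{-1}\|\le\eta^{-r}$, estimates \eqref{eq:ca} and \eqref{eq:E} show that
\[
a\mapsto a-c(a)+\xi/\eta+\dil_\eta^{-1}\rho\big(X-E(a)\big)
\]
maps $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $a$. For this point, $\dil_\eta c(a)=\xi+\rho(X-E(a))$. Applying $\ev$, we get $\log W_a=\xi+X$. Hence $v=\eta v^a$ has the required properties.
\end{proof}

\subsection{Choice of the time scale}

\begin{proof}[Proof of Theorem~\ref{thm:steer}]
Take $\eps_0,C_0$ from Lemma~\ref{lem:generate} and $C_1$ from Proposition~\ref{prop:windows}. Let $R$ be the integer part of $T^{1/Q^r}$. For large $T$,
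\[
R\ge\max\{2,\,C_1,\,1/\eps_0,\,T^\kappa\},\qquad R^3\sum_i|B_i|^2>1 .
\]
Set $\ell_j=R^{Q^{r-j}}$ for $0\le j\le r$. We call an interval $J\subset[0,T]$ \emph{flat of order $j$} if it has length $\ell_j$ and there is a subspace $S\subset\h$ of codimension $j$ such that
\[
\sum_i\int_J\dist(b_i(t),S)^2dt\le\ell_j^{-2}.
\]
The interval $[0,\ell_0]$ is flat of order $0$, and no interval is flat of order $r$. Let $j<r$ be the largest order that occurs, and let $J_*$ and $S$ be a corresponding interval and subspace. Put
\[
\ell=\ell_{j+1},\qquad n=\ell^{2r+1},\qquad\eta=\ell^{-P},\qquad\eps=\ell^{-Q}=\ell_j^{-1}.
\]
By Lemma~\ref{lem:generate}, $S$ is $C_0$-generating.

Let $J\subset J_*$ be an interval of length $\ell$ and let $p\in S$ be a unit vector. Since $J$ is not flat of order $j+1$,
\[
\ell^{-2}<\sum_i\int_J\dist(b_i,S\cap p^\perp)^2dt\le\eps^2+\sum_i\int_J\langle p,b_i\rangle^2dt .
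\]
So \eqref{eq:gram} holds on every such $J$.

As $n\ell\le\ell^Q=|J_*|$, we can choose an interval $I\subset J_*$ of length $n\ell$ and divide it into $n$ intervals of length $\ell$. They satisfy \eqref{eq:gram} and \eqref{eq:near}. Since $\ell\ge C_1$, the conditions on $n$ and $\eta$ in Proposition~\ref{prop:windows} hold, and
\[
|X|\le1/T\le\eps=\eta^r/\ell\le\eta^r/C_1.
\]
The proposition with $\xi=0$, together with \eqref{eq:W}, gives a control $v$ supported in $I$ such that $U_{u+v}(T)=U_u(T)e^X$. Finally,
\[
|I|^2\|v\|_\infty\le C_1n\ell^4\eta=C_1\ell^{-2}\le R^{-1}\le T^{-\kappa}.\qedhere
\]
\end{proof}

The factor $|I|^2$ is what is needed to estimate the change in the action.

\begin{corollary}\label{cor:connect}
For every $K>0$ there are $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$, let $(\gamma,u)$ be a $K$-moderate pair on an interval $[t_0,t_1]$ of length $\delta^{-1/2}$, and let $Y\in\h$ satisfy $|Y|\le\delta$. Then there is a pair $(\tilde\gamma,\tilde u)$ on $[t_0,t_1]$, joining $\gamma(t_0)$ to $e^Y\gamma(t_1)$, such that
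\[
\int_{t_0}^{t_1}|L(\tilde\gamma,\tilde u)-L(\gamma,u)|\,dt\le C\delta^{\kappa/2}.
\]
There is also such a pair joining $e^Y\gamma(t_0)$ to $\gamma(t_1)$.
\end{corollary}

\begin{proof}
We may suppose that $[t_0,t_1]=[0,T]$ with $T=\delta^{-1/2}$. In the first case, apply Theorem~\ref{thm:steer} with $X=U(T)^{-1}YU(T)$ and set $\tilde\gamma=UW\gamma(0)$. In the second case, take $X=-Y$ and set $\tilde\gamma=UWe^Y\gamma(0)$. In both cases $\tilde u=u+v$.

Outside $I$ we have $\tilde u=u$ and $d(\tilde\gamma,\gamma)\le C\delta$. On $I$, by \eqref{eq:stab},
\[
d(\tilde\gamma,\gamma)+|\tilde u-u|\le C|I|\,\|v\|_\infty+C\delta .
\]
By \eqref{eq:L}, the integral is at most $C|I|^2\|v\|_\infty+C\delta T\le C\delta^{\kappa/2}$.
\end{proof}

\begin{remark}
Suppose that $\h\cdot x=T_xM$ for all $x$, as happens when $\g$ is semisimple. By Theorem~\ref{thm:steer}, for large $T$ and any $u\in\U_K$, perturbations with $\|v\|_\infty\le T^{-\kappa}$ reach a ball of radius $c/T$ around $\gamma(T)$, where $c>0$. Hence, if $u$ maximizes an objective $\Phi(\gamma(T))$ among these perturbations, then $\gamma(T)$ is a local maximum point of $\Phi$ on $M$. This bounds the size of the traps studied in quantum control \cite{dFS,PT}. It does not exclude smaller ones.
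\end{remark}

\section{Critical solutions}\label{sec:critical}

\subsection{Uniform H\"older estimate}

For $\lambda\in[0,1]$ and $T\ge0$ define
\[
w_\lambda^T(x)=\min\Big\{\int_{-T}^0e^{\lambda t}L(\gamma,u)\,dt:\ (\gamma,u)\text{ is a pair},\ \gamma(0)=x\Big\}.
\]
Minimizers exist by the direct method. Reversing time, one obtains the value functions with prescribed initial point, so the next result applies to those as well. Set
\[
\theta=\frac\kappa2\Big(1-\frac1\sigma\Big).
\]

\begin{theorem}\label{thm:holder}
There is $C>0$ such that, for all $\lambda\in[0,1]$ and $T\ge0$,
\[
|w_\lambda^T(x)-w_\lambda^T(y)|\le C\,d(x,y)^\theta\qquad(x,y\in M).
\]
\end{theorem}

\begin{proof}
We write $w^T=w_\lambda^T$ and divide the proof into three steps.

\smallskip\noindent{\bf (1) Minimizers are moderate.} Using the zero control and the positivity of $L$, we get
\begin{equation}\label{eq:basic}
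0\le w^{T+s}-w^T\le Cs\quad(s\ge0),\qquad0\le\lambda w^T\le C .
\end{equation}
If $x$ can be reached from $y$ in time $s$ with controls in $[-1,1]^m$, then
\begin{equation}\label{eq:onesided}
w^T(x)\le w^{T+s}(x)\le w^T(y)+Cs .
\end{equation}

The fields $f(\cdot,u)$ with $u\in[-1,1]^m$ preserve volume and are bracket generating. Hence any point can be steered to any other with such controls (see \cite{Lo} or \cite[Chapter 8]{AS}). The time needed is bounded. Indeed, fix $z\in M$. By Krener's theorem, there is a nonempty open set $O$ whose points can be steered to $z$ in time at most one. Each point can be steered into $O$, and the same control works for all nearby points. By compactness, $z$ is reached from every point in bounded time. Reversing time, every point is reached from $z$ in bounded time. Thus \eqref{eq:onesided} gives $\osc w^T\le C$.

Let $(\gamma,u)$ be a minimizer, and let $[t-s,t]\subset[-T,0]$ with $s\le1$. By dynamic programming and \eqref{eq:basic},
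\[
e^{-1}\int_{t-s}^tL(\gamma,u)\le w^{T+t}(\gamma(t))-e^{-\lambda s}w^{T+t-s}(\gamma(t-s))\le C.
\]
So all minimizers are $K$-moderate, with $K$ independent of $x$, $\lambda$ and $T$.

\smallskip\noindent{\bf (2) Directions in $\h$.} Let $Y\in\h$ with $\delta=|Y|>0$ small, and let $(\gamma,u)$ be a minimizer for $w^T(x)$. If $T\ge\delta^{-1/2}$, we use Corollary~\ref{cor:connect} on $[-\delta^{-1/2},0]$ to move its endpoint to $e^Yx$. The cost changes by at most $C\delta^{\kappa/2}$. If $T<\delta^{-1/2}$, we take the trajectory with control $u$ which ends at $e^Yx$. It stays within $C\delta$ of $\gamma$, so by \eqref{eq:L} the cost changes by at most $C\delta(T+1)\le C\delta^{1/2}$. Exchanging the two points, we obtain
\begin{equation}\label{eq:hdir}
|w^T(e^Yx)-w^T(x)|\le C|Y|^{\kappa/2}.
\end{equation}

\smallskip\noindent{\bf (3) The direction of the drift.} Let $x=e^{sA}y$ with $s>0$ small. Then $w^T(x)\le w^T(y)+Cs$ by \eqref{eq:onesided}. Conversely, let $\gamma$ be a minimizer for $w^{T+s}(x)$. By \eqref{eq:basic},
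\[
w^T(x)+Cs\ge w^{T+s}(x)\ge e^{-\lambda s}w^T(\gamma(-s))\ge w^T(\gamma(-s))-Cs.
\]
By \eqref{eq:short}, $\gamma(-s)=e^Yy$ with $Y\in\h$ and $|Y|\le Cs^{1-1/\sigma}$. Hence \eqref{eq:hdir} yields $|w^T(x)-w^T(y)|\le Cs^\theta$.

Together with \eqref{eq:hdir} and \eqref{eq:chart}, this proves the estimate for nearby points. For the other points it follows from $\osc w^T\le C$.
\end{proof}

\subsection{Lax-Oleinik semigroup and the critical equation}

For $\varphi\in C(M)$ and $t\ge0$ set
\[
T_t\varphi(x)=\min\Big\{\varphi(\gamma(-t))+\int_{-t}^0L(\gamma,u)\,ds:\ \gamma(0)=x\Big\}.
\]
This is a monotone semigroup which commutes with the addition of constants.

\begin{theorem}[{\bf Weak KAM theorem}]\label{thm:weakkam}
There is exactly one $\alpha\in\R$ for which
\begin{equation}\label{eq:HJ}
\alpha+H(x,D\chi(x))=0\qquad(x\in M)
\end{equation}
has a continuous viscosity solution. A function $\chi\in C(M)$ is a viscosity solution if and only if $T_t\chi=\chi+\alpha t$ for all $t\ge0$. All these solutions are $\theta$-H\"older continuous, with a common constant.
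\end{theorem}

We need a standard lemma, whose proof we adapt to unbounded controls.

\begin{lemma}\label{lem:cauchy}
For $\varphi\in C(M)$, the function $(t,x)\mapsto T_t\varphi(x)$ is the unique continuous viscosity solution of $\partial_tw+H(x,D_xw)=0$ with $w(0,\cdot)=\varphi$.
\end{lemma}

\begin{proof}
For bounded $t$, minimizers have bounded action. So they move by at most $Cs^{1-1/\sigma}$ in time $s\le1$. This shows that $T_s\varphi\to\varphi$ uniformly as $s\to0$. Continuity in $x$ follows by using the same control at two endpoints, and continuity in $t$ then follows from the semigroup property.

The viscosity inequalities come from dynamic programming. For the subsolution inequality one uses constant controls. For the supersolution inequality one integrates $\langle p,f\rangle-L\le H$ along the last part of a minimizer, with $p$ the differential of the test function, and uses the above bound on the displacement.

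Let $w_1$ be a continuous subsolution, $w_2$ a continuous supersolution, and $0<\beta<1$. Then $\beta w_1$ is a subsolution for the Hamiltonian $H_\beta$ associated with $\beta L$. We compare $\beta w_1$ with $w_2$ by the usual doubling of variables \cite{BCD}, with spatial penalization $\psi=d(x,y)^2/\eps$. Since $\psi$ is invariant under isometries, the covectors $p=D_x\psi$ and $p'=-D_y\psi$ satisfy
\[
\langle p,f(x,u)\rangle=\langle p',f(y,u)\rangle\qquad(u\in\R^m).
\]
For $d(x,y)$ small, \eqref{eq:L} gives $\beta L(x,\cdot)\le L(y,\cdot)$. Hence $H(y,p')\le H_\beta(x,p)$, which is the inequality that the doubling argument requires. It follows that $\beta w_1-w_2\le\max_M(\beta w_1-w_2)(0,\cdot)$. Letting $\beta\to1$ proves uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weakkam}]
For $0<\lambda\le1$, the functions $w_\lambda^T$ converge uniformly, as $T\to\infty$, to
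\[
w_\lambda(x)=\inf\Big\{\int_{-\infty}^0e^{\lambda t}L(\gamma,u)\,dt:\ \gamma(0)=x\Big\}.
\]
Put $m_\lambda=\min w_\lambda$ and $\varphi_\lambda=w_\lambda-m_\lambda$. By Theorem~\ref{thm:holder} and \eqref{eq:basic}, along a sequence $\lambda\to0$ the numbers $\lambda m_\lambda$ converge to some $\alpha$ and the functions $\varphi_\lambda$ converge uniformly to some $\chi$. Since $L$ and $\varphi_\lambda$ are nonnegative, dynamic programming gives
\[
e^{-\lambda t}T_t\varphi_\lambda\le\varphi_\lambda+(1-e^{-\lambda t})m_\lambda\le T_t\varphi_\lambda .
\]
In the limit, $T_t\chi=\chi+\alpha t$.

By Lemma~\ref{lem:cauchy}, a continuous function $\chi'$ solves $c+H(x,D\chi')=0$ if and only if $T_t\chi'=\chi'+ct$ for all $t$. Since $\|T_t\chi-T_t\chi'\|_\infty\le\|\chi-\chi'\|_\infty$, this forces $c=\alpha$. In particular, $\lambda w_\lambda\to\alpha$ as $\lambda\to0$.

Finally, let $\chi$ be any continuous solution. For every pair,
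\begin{equation}\label{eq:dominated}
\chi(\gamma(t_1))-\chi(\gamma(t_0))\le\int_{t_0}^{t_1}\big(L(\gamma,u)-\alpha\big)\,dt .
\end{equation}
So $\chi(x)\le\chi(y)+Cs$ in the situation of \eqref{eq:onesided}, and $\osc\chi\le C$. Minimizers for $T_t\chi(x)$ give equality in \eqref{eq:dominated} on every subinterval, so they are $K$-moderate with a fixed $K$. Taking $t$ large, Corollary~\ref{cor:connect} and \eqref{eq:dominated} give \eqref{eq:hdir} for $\chi$. Moreover, $\chi(x)\ge\chi(\gamma(-s))-\alpha s$ along such a minimizer. The argument of Step (3) then gives the H\"older bound.
\end{proof}

We call the continuous solutions of \eqref{eq:HJ} \emph{critical solutions}. A pair is \emph{calibrated} for $\chi$ if equality holds in \eqref{eq:dominated} on every compact subinterval of its domain.

\section{Minimizing measures and vanishing discount}\label{sec:measures}

\begin{definition}[{\bf Closed measures and Mather measures}]
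A probability measure $\mu$ on $M\times\R^m$ is \emph{closed} if $\int|u|^\sigma d\mu<\infty$ and
\[
\int\langle D\varphi(x),f(x,u)\rangle\,d\mu=0\qquad(\varphi\in C^1(M)).
\]
It is a \emph{Mather measure} if it minimizes $\int L\,d\mu$ among closed measures.
\end{definition}

\begin{theorem}\label{thm:measures}
Mather measures exist, and their action equals $\alpha$. As $\lambda\to0$, the functions $w_\lambda-\alpha/\lambda$ converge uniformly to a critical solution.
\end{theorem}

The following lemma will also be used in the next section. We denote by $\tau_s\gamma=\gamma(\cdot+s)$ the shift on $C(\R;M)$.

\begin{lemma}\label{lem:stationary}
Let $\mu$ be closed, let $\nu$ be its marginal on $M$, and let $\bar u(x)$ be the barycenter of its conditional measure at $x$. There is a shift-invariant probability measure $\PP$ on $C(\R;M)$ such that $\gamma(0)$ has law $\nu$ and $(\gamma,\bar u\circ\gamma)$ is almost surely a pair. Moreover, $\int L\,d\mu\ge\alpha$. If equality holds, then $\mu$ is concentrated on the graph of $\bar u$, and almost every pair is calibrated for all critical solutions.
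\end{lemma}

\begin{proof}
The measure $\nu$ is a stationary solution of the continuity equation with velocity $f(x,\bar u(x))\in L^\sigma(\nu)$. Embed $M$ in a Euclidean space. The superposition principle \cite[Theorem 8.2.1]{AGS} gives a probability measure on the integral curves of this field over $[0,1]$, all of whose time marginals equal $\nu$. Disintegrate it with respect to the initial point and concatenate copies of it as a stationary Markov chain indexed by $\Z$. Averaging over the shifts $\tau_s$, $s\in[0,1]$, we obtain $\PP$.

Write $\E$ for the expectation. For any critical solution $\chi$, Jensen's inequality and \eqref{eq:dominated} give
\[
\int L\,d\mu\ge\E\int_0^1L(\gamma,\bar u\circ\gamma)\,dt\ge\alpha+\E\big[\chi(\gamma(1))-\chi(\gamma(0))\big]=\alpha .
\]
By strict convexity, equality in the first step means that $\mu$ is concentrated on the graph of $\bar u$. Equality in the second step and stationarity show that almost every pair is calibrated for $\chi$ on $\R$. It remains to let $\chi$ range over a countable dense set of critical solutions.
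\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measures}]
Fix $x\in M$. Choose a pair on $(-\infty,0]$ which ends at $x$ and has discounted cost at most $w_\lambda(x)+\lambda$. Let $\mu_\lambda$ be the image of $\lambda e^{\lambda t}dt$ under this pair. Then $\limsup_{\lambda\to0}\int L\,d\mu_\lambda\le\alpha$, and
\[
\int\langle D\varphi,f\rangle\,d\mu_\lambda=\lambda\Big(\varphi(x)-\int\varphi\,d\mu_\lambda\Big)\longrightarrow0\qquad(\varphi\in C^1(M)).
\]
The $\sigma$-moments are bounded, so the family is tight and $|u|$ is uniformly integrable. Every limit point is therefore closed and has action at most $\alpha$. By Lemma~\ref{lem:stationary}, it is a Mather measure with action $\alpha$.

We now argue as in \cite{DFIZ}. Set $\chi_\lambda=w_\lambda-\alpha/\lambda$. Taking expectations in $w_\lambda(\gamma(0))\le\int_{-\infty}^0e^{\lambda t}L\,dt$, we get
\begin{equation}\label{eq:upper}
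\int\chi_\lambda\,d\mu\le0\quad\text{for every Mather measure }\mu .
\end{equation}
For a critical solution $\chi$, inequality \eqref{eq:dominated} says that $\frac{d}{dt}\chi(\gamma)\le L-\alpha$ in the sense of distributions. Integrating against $e^{\lambda t}$ along the pair chosen above, we get
\begin{equation}\label{eq:lower}
\chi_\lambda(x)+\lambda\ge\chi(x)-\int\chi\,d\mu_\lambda .
\end{equation}
By these inequalities and Theorem~\ref{thm:holder}, the family $\chi_\lambda$ is bounded and equicontinuous. Its limit points as $\lambda\to0$ are critical solutions, by the proof of Theorem~\ref{thm:weakkam}. If $\chi_1,\chi_2$ are two of them, then \eqref{eq:lower} and \eqref{eq:upper} give a Mather measure $\mu$ such that
\[
\chi_1(x)\ge\chi_2(x)-\int\chi_2\,d\mu\ge\chi_2(x).
\]
By symmetry, $\chi_1=\chi_2$.
\end{proof}

\section{Mather set}\label{sec:mather}

\subsection{Inclusion in the Aubry set}

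Let $h_t(x,y)\in(-\infty,+\infty]$ be the least action of a pair joining $x$ to $y$ in time $t$. Peierls' barrier and the \emph{projected Aubry set} are
\[
h_\infty(x,y)=\liminf_{t\to\infty}\,[h_t(x,y)-\alpha t],\qquad\A=\{x\in M:h_\infty(x,x)=0\}.
\]
The \emph{projected Mather set} $\M$ is the closure of the union of the supports of the marginals on $M$ of all Mather measures.

\begin{theorem}\label{thm:inclusion}
We have $\M\subset\A$. In particular, $\A$ is nonempty.
\end{theorem}

\begin{proof}
Fix a critical solution $\chi$. By \eqref{eq:dominated}, $h_\infty(x,x)\ge0$ for all $x$. Let $x\in\M$ and let $\eps>0$ be small. By Lemma~\ref{lem:stationary} and Poincar\'e's recurrence theorem, there is a calibrated pair on $\R$ such that $\gamma(0)$ and $\gamma(T)$ are within $\eps$ of $x$ for arbitrarily large $T$. This pair is $K$-moderate, with $K$ independent of $\eps$.

By \eqref{eq:chart} and \eqref{eq:short}, there are $t_0,t_1$ with $|t_0|+|t_1-T|\le C\eps$ and $Y_0,Y_1\in\h$ such that
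\[
x=e^{Y_0}\gamma(t_0)=e^{Y_1}\gamma(t_1),\qquad|Y_0|,|Y_1|\le\delta:=C\eps^{1-1/\sigma}.
\]
For large $T$, apply Corollary~\ref{cor:connect} on two disjoint intervals at the ends of $[t_0,t_1]$. This produces a loop based at $x$, and therefore
\[
h_{t_1-t_0}(x,x)-\alpha(t_1-t_0)\le\chi(\gamma(t_1))-\chi(\gamma(t_0))+C\delta^{\kappa/2}\le C\delta^\theta .
\]
Letting $T\to\infty$ and then $\eps\to0$ gives $h_\infty(x,x)\le0$.
\end{proof}

\subsection{Normality of Mather measures}

A \emph{normal lift} of a pair $(\gamma,u)$ is an absolutely continuous curve $p(t)\in T^*_{\gamma(t)}M$ which satisfies, in local coordinates and almost everywhere,
\begin{equation}\label{eq:lift}
\dot p=-D_x\big(\langle p,f\rangle-L\big)(\gamma,u),\qquad F^*(\gamma)p=D_uL(\gamma,u).
\end{equation}
In that case $u=D_qL^*(\gamma,F^*(\gamma)p)$ almost everywhere, and $(\gamma,p)$ is an orbit of the Hamiltonian flow of $H$. The pair, with the continuous representative of $u$, is then called a \emph{normal extremal}. It is smooth if $L$ is smooth.

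Let $(\zeta,v)$ solve the linearization of \eqref{eq:system} along $(\gamma,u)$. The first equation in \eqref{eq:lift} alone implies
\begin{equation}\label{eq:duality}
\frac d{dt}\langle p,\zeta\rangle=\langle D_xL,\zeta\rangle+\langle F^*(\gamma)p,v\rangle .
\end{equation}

\begin{theorem}\label{thm:normal}
Let $\mu$ be a Mather measure, and let $\PP$ be given by Lemma~\ref{lem:stationary}. Then $\PP$-almost every pair has a normal lift on $\R$. Consequently, $\mu$-almost every $(x,u)$ is the value at time $0$ of a normal extremal which is defined on $\R$, stays in $\M$, and is calibrated for all critical solutions.
\end{theorem}

\begin{proof}
Fix an integer $T\ge1$, on which the constants may now depend. For a curve $\gamma$ with control $u=\bar u\circ\gamma$ and for $v\in L^\infty(0,T;\R^m)$, let $\gamma^v$ be the trajectory with control $u+v$ starting from $\gamma(0)$. By \eqref{eq:W}, the derivative of $\gamma^{\delta v}(t)$ at $\delta=0$ is
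\[
\zeta^v(t)=U(t)_*\big(Z^v(t)\cdot\gamma(0)\big),\qquad Z^v(t)=\int_0^tvb\,ds .
\]
The first variation of the action is
\[
\Lambda_\gamma(v)=\int_0^T\big(\langle D_xL,\zeta^v\rangle+\langle D_uL,v\rangle\big)\,dt .
\]

\smallskip\noindent{\bf (1) Repeating a variation.} Let $\gamma\mapsto v_\gamma$ be measurable, with $\|v_\gamma\|_\infty\le1$ and $\zeta^{v_\gamma}(T)=0$. We claim that $\Lambda_\gamma(v_\gamma)=0$ almost surely.

For the perturbation $\delta v_\gamma$ we have $W(T)=e^{\delta Z^{v_\gamma}(T)}+O(\delta^2)$, and $e^{\delta Z^{v_\gamma}(T)}$ fixes $\gamma(0)$. Hence, uniformly in $\gamma$,
\begin{equation}\label{eq:second}
d\big(\gamma^{\delta v_\gamma}(T),\gamma(T)\big)\le C\delta^2.
\end{equation}
Let $\Delta_\delta(\gamma)$ be the action of $\gamma^{\delta v_\gamma}$ on $[0,T]$ minus that of $\gamma$. By \eqref{eq:L}, $|\Delta_\delta(\gamma)|\le C\delta\int_0^TL(\gamma,u)\,dt$. So dominated convergence gives
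\begin{equation}\label{eq:derivative}
\lim_{\delta\downarrow0}\delta^{-1}\E\,\Delta_\delta=\E\,\Lambda_\gamma(v_\gamma).
\end{equation}

Now perturb the control on each interval $[jT,(j+1)T]$, $0\le j<n$, by $\delta v_{\tau_{jT}\gamma}(\cdot-jT)$. Let $(\tilde\gamma,\tilde u)$ be the resulting pair starting from $\gamma(0)$. On the $j$-th interval, let $\gamma_j$ be the trajectory with control $\tilde u$ starting from $\gamma(jT)$. The distance between $\tilde\gamma$ and $\gamma_j$ is constant on this interval. By \eqref{eq:second} and induction, it is at most $Cj\delta^2$, and $d(\tilde\gamma(nT),\gamma(nT))\le Cn\delta^2$.

Fix a critical solution $\chi$. We write \eqref{eq:dominated} for $\tilde\gamma$ and subtract the corresponding equality for $\gamma$. Using the H\"older continuity of $\chi$, and \eqref{eq:L} to replace $\tilde\gamma$ by $\gamma_j$, we obtain
\[
-C(n\delta^2)^\theta\le\sum_{j=0}^{n-1}\Delta_\delta(\tau_{jT}\gamma)+Cn\delta^2\int_0^{nT}L(\gamma,u)\,dt .
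\]
By stationarity,
\[
-C(n\delta^2)^\theta\le n\,\E\,\Delta_\delta+Cn^2\delta^2 .
\]
Fix $\eps>0$, take $n=\lfloor\eps/\delta\rfloor$, and let $\delta\downarrow0$. By \eqref{eq:derivative}, $0\le\eps\,\E\,\Lambda_\gamma(v_\gamma)+C\eps^2$. As $\eps$ is arbitrary, $\E\,\Lambda_\gamma(v_\gamma)\ge0$. The claim follows by applying this to $-\operatorname{sign}(\Lambda_\gamma(v_\gamma))\,v_\gamma$.

\smallskip\noindent{\bf (2) The multiplier.} Let $N_\gamma$ be the finite-dimensional space of continuous functions
\[
t\mapsto\big(\langle p,b_i(t)\cdot\gamma(0)\rangle\big)_{i=1}^m\qquad(p\in T^*_{\gamma(0)}M).
\]
Then $\zeta^v(T)=0$ if and only if $v$ is orthogonal to $N_\gamma$ in $L^2(0,T)$. Let $\Pi_\gamma$ be the orthogonal projection onto $N_\gamma$. It extends to $L^1(0,T)$. It also depends measurably on $\gamma$, since it is expressed through the pseudoinverse of a Gram matrix.

Let $v$ range over a countable dense subset of $C([0,T];\R^m)$. We apply Step (1) to $v-\Pi_\gamma v$, divided by one plus its supremum norm. Almost surely, we get $\Lambda_\gamma(v)=\Lambda_\gamma(\Pi_\gamma v)$ for all continuous $v$. By {\bf (L)} and Fubini's theorem, $\Lambda_\gamma$ is represented by a function $g\in L^1(0,T;\R^m)$. Hence $g=\Pi_\gamma g\in N_\gamma$. In other words, there is $p_T\in T^*_{\gamma(T)}M$ such that
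\[
\Lambda_\gamma(v)=\langle p_T,\zeta^v(T)\rangle\quad\text{for all }v .
\]
Let $p$ solve the first equation in \eqref{eq:lift} with $p(T)=p_T$. By \eqref{eq:duality}, $\int_0^T\langle D_uL-F^*p,v\rangle\,dt=0$ for all $v$. So $p$ is a normal lift on $[0,T]$.

\smallskip\noindent{\bf (3) Conclusion.} By stationarity, almost every pair has a normal lift on $[-T,T]$ for every integer $T$. The possible values of $p(0)$ form a decreasing sequence of nonempty affine subspaces of $T^*_{\gamma(0)}M$. This sequence is eventually constant, so there is a normal lift on $\R$.

The continuous representative of the control agrees with $\bar u(\gamma(t))$ for almost every $t$. By Fubini's theorem and stationarity, it does so almost surely at $t=0$. Thus $(\gamma(0),u(0))$ has law $\mu$. Finally, almost surely $\gamma(t)$ lies in the support of $\nu$ for all rational $t$, and hence for all $t$.
\end{proof}

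\subsection{Horizontal differentiability and graph property}

Since critical solutions are only H\"older continuous, we define horizontal derivatives by means of flows. We say that $\chi$ is \emph{horizontally differentiable} at $x$ if the function $s\mapsto\chi(e^{sB}x)$, $s\in\R^m$, is differentiable at $0$. Its gradient is denoted by $D_F\chi(x)$.

\begin{theorem}\label{thm:graph}
Let $\mu$ be a Mather measure. For $\mu$-almost every $(x,u)$, every critical solution $\chi$ satisfies
\[
\chi(e^{sB}x)=\chi(x)+\langle D_uL(x,u),s\rangle+O(|s|^2)\qquad\text{as }s\to0 .
\]
In particular, for any critical solution $\chi$, all Mather measures are concentrated on the graph of the map $x\mapsto D_qL^*(x,D_F\chi(x))$, defined where $\chi$ is horizontally differentiable.
\end{theorem}

\begin{proof}
Let $\PP$ be as before. For a curve $\gamma$, let $S$ be the span of all $b_i(t)$ with $t\in\R$, and let $S_k$ be the span of those with $t\ge k$. Shifting $\gamma$ by $k$ replaces $b_i(t)$ by $U(k)b_i(t+k)U(k)^{-1}$. Hence $(\dim S_k)_{k\in\Z}$ is a stationary sequence. It is nonincreasing, so it is almost surely constant, and $S_0=S$.

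Therefore almost every $\gamma$ belongs, for some integer $\ell\ge1$, to the event
\[
\Omega_\ell=\Big\{\gamma:\ \sum_i\int_0^\ell\langle p,b_i\rangle^2dt\ge\frac{|p|^2}{2\ell^2}\ \text{ for all }p\in S\Big\}.
\]
By Poincar\'e's recurrence theorem, almost every $\gamma\in\Omega_\ell$ returns to $\Omega_\ell$ infinitely often, both in the past and in the future. So \eqref{eq:gram} holds on infinitely many disjoint intervals of length $\ell$ in each half-line. Moreover, \eqref{eq:near} holds with $\eps=0$, and $S$ is $C_0$-generating by Lemma~\ref{lem:generate}.

Fix such a curve which is also a calibrated normal extremal, with lift $p$, and set $x=\gamma(0)$. Choose $T$ so that $[-T,0]$ and $[0,T]$ each contain enough of these intervals for Proposition~\ref{prop:windows}. From now on, the constants may depend on $\gamma$. Let $\xi=sB$, which lies in $S$ because $B_i=b_i(0)$. We may assume that $\xi\ne0$. For small $s$, we apply the proposition to $\pm\xi$, with $X=0$ and $\eta=3|\xi|$.

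On $[-T,0]$ we obtain a perturbation $v$, with $\|v\|_\infty\le C|s|$, whose trajectory joins $\gamma(-T)$ to $e^\xi x$. By \eqref{eq:W}, the solution $\zeta$ of the linearized equation with $\zeta(-T)=0$ satisfies $\zeta(0)=\xi\cdot x+O(|s|^2)$. The control $u$ is continuous, so we may use Taylor's formula for $L$. By \eqref{eq:dominated}, calibration, \eqref{eq:lift} and \eqref{eq:duality},
\begin{align*}
\chi(e^\xi x)-\chi(x)&\le\int_{-T}^0\big(\langle D_xL,\zeta\rangle+\langle D_uL,v\rangle\big)\,dt+O(|s|^2)\\
&=\langle p(0),\xi\cdot x\rangle+O(|s|^2).
\end{align*}

On $[0,T]$, steering $W$ to $e^{-\xi}$, we obtain a trajectory from $e^\xi x$ to $\gamma(T)$. Now $\zeta(0)=\xi\cdot x$ and $\zeta(T)=O(|s|^2)$. The same computation gives
\[
\chi(x)-\chi(e^\xi x)\le-\langle p(0),\xi\cdot x\rangle+O(|s|^2).
\]
Since $\langle p(0),\xi\cdot x\rangle=\langle D_uL(x,u(0)),s\rangle$, the expansion follows. The last assertion is obtained by inverting the relation $D_F\chi(x)=D_uL(x,u)$.
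\end{proof}

We end with two examples. The first one is a variant of the example in \cite[Section 2]{AL}.

\begin{example}[{\bf Preservation of volume is not enough}]\label{ex:volume}
On $(\R/2\pi\Z)^2$ consider
\[
\dot x_1=u,\qquad\dot x_2=1-\cos x_1,\qquad L=\tfrac12u^2+2-\cos x_1-\cos x_2 .
\]
The vector fields are analytic, divergence free and bracket generating. So the system is controllable, and {\bf (L)} holds. We show that $c+H(x,D\chi)=0$ has no continuous viscosity solution for any $c$.

Suppose that $\chi$ is such a solution. Since $|H(x,p)-H(y,p)|\le C|x-y|(1+|p|)$, the standard comparison principle gives $T_t\chi=\chi+ct$. As $L\ge0$ and the origin is a rest point of zero cost, $c=0$. Let $0<\eps<\pi/2$, and let $\gamma$ be a minimizer for $T_t\chi(0,-\eps)$. It is calibrated and its action is at most $\osc\chi$. Hence it passes within $Ct^{-1/2}$ of the origin.

The coordinate $x_2$ is nondecreasing and has speed at most $2$. So, for large $t$, after this passage it has to cross the arc $[\pi/2,3\pi/2]$, on which $L\ge1$. This costs at least $\pi/2$. Letting $t\to\infty$, we get $\chi(0,-\eps)\ge\chi(0,0)+\pi/2$, which contradicts continuity.
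\end{example}

\begin{example}[{\bf Critical solutions need not be Lipschitz continuous}]\label{ex:notlip}
Let $M=SO(4)$ with a bi-invariant metric, and let $E_{ij}$, $0\le i,j\le3$, be the matrix units. Consider
\[
\dot g=\sum_{i=1}^3u_i(E_{i,i-1}-E_{i-1,i})\,g,\qquad L=|u|^2+|g-\Id|^2 .
\]
Assumptions {\bf (F)} and {\bf (L)} hold, and $\alpha=0$. Along trajectories, the function $\varphi(g)=g_{30}-g_{32}g_{20}$ satisfies
\[
\frac d{dt}\varphi(g)=u_3g_{20}(1-g_{22})-g_{32}(u_2g_{10}-u_3g_{30}).
\]
Hence $|\frac d{dt}\varphi(g)|\le C|g-\Id|\,L$. We also have $|\frac d{dt}|g-\Id|^2|\le CL$.

Let $\chi$ be a critical solution. As in the previous example, every $g$ is reached by calibrated pairs which start arbitrarily close to $\Id$. Their actions tend to $\chi(g)-\chi(\Id)$, so the two inequalities above give
\[
|\varphi(g)|\le C\big(\chi(g)-\chi(\Id)\big)^{3/2}.
\]
For $g=e^{s(E_{30}-E_{03})}$ we have $\varphi(g)=\sin s$. Thus no critical solution is H\"older continuous with an exponent larger than $2/3$.
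\end{example}

\end{document}
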